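\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Rigidity of limiting operators of conically averaged mappings
and convergence to the nearest fixed point}
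\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $T$ be a conically averaged mapping on a Hilbert space, with modulus
$k(T)$ and with a fixed point. For $0<\lambda<1/k(T)$, the weak limits of the
iterates of $(1-\lambda)\Id+\lambda T$ define a limiting operator. We prove
that if uncountably many $\lambda\le 1/(2k(T))$ give the same limiting
operator, then this operator is the projection onto $\Fix T$. In finite
dimensions, all $\lambda<1/k(T)$ are allowed. This happens exactly when every
residual $x-Tx$ is normal to $\Fix T$ at the fixed point nearest to $x$.
Under an error bound, the rigidity is stable, uniformly in the dimension.
Two values of $\lambda$ do not suffice. We apply the results to gradient
descent and to the proximal point algorithm. Independence of the order of
successive projections also forces convergence to the nearest point for
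polyhedra in $\RR^n$. In contrast, we construct two compact convex sets in
$\RR^3$ such that, for all starting points in a ball containing both sets,
the limit depends neither on the order nor on the under-relaxation of the
projections, and yet is not always the nearest common point.
\end{abstract}

\section{Introduction}

In this paper,
$$
X \text{ denotes a real Hilbert space,}
$$
whose inner product and norm are $\scal{\cdot}{\cdot}$ and $\|\cdot\|$.
For a nonempty closed convex set $C\subseteq X$, we write $P_C$, $d_C$ and
$N_C$ for its projection, distance function and normal cone. We agree that
$1/0=+\infty$. Two numbers attached to a mapping will be needed.

\begin{definition}\emph{\cite{BDP,BMW,LSW}}
Let $T:X\to X$.
\begin{enumerate}
\item $T$ is conically averaged if $T=(1-k)\Id+kN$ with $k\ge0$ and $N$
nonexpansive. The infimum $k(T)$ of such $k$ is the modulus of $T$.
\item The monotone value $m(T)$ is the supremum of all $\rho\in\RR$ for which
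$T-\rho\Id$ is monotone.
\end{enumerate}
\end{definition}

The modulus was introduced for averaged mappings by Bauschke, Bendit and
Moursi \cite{BBM}, and in the conical setting by Luo, Song and Wang
\cite{LSW}. It tells us which relaxations
$$
T_\lambda:=(1-\lambda)\Id+\lambda T
$$
can safely be iterated: if $\Fix T\ne\varnothing$ and $0<\lambda<1/k(T)$, then
every orbit of $T_\lambda$ converges weakly to a fixed point of $T$.

\begin{definition}[limiting operator]\emph{(see \cite[Definition 3.11]{SW})}
Let $T$ be conically averaged with $\Fix T\neq\varnothing$. For
$0<\lambda<1/k(T)$, let $L_\lambda x$ be the weak limit of $(T_\lambda^nx)_n$.
We also set
$$
\Lambda(T):=\menge{\lambda\in(0,1/k(T))}{m(T_\lambda)\ge0}.
$$
\end{definition}

The interval $\Lambda(T)$ contains every $\lambda$ with
$0<\lambda\le1/(2k(T))$; see Lemma~\ref{l:curve}.

Which fixed point is $L_\lambda x$? It is the nearest one when $\Fix T$ is
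affine \cite[Proposition 5.9]{BC}, and when $X=\RR$ and $T_\lambda$ is firmly
nonexpansive \cite[Proposition 3.18]{SW}. In general it is not, and the
methods of Halpern \cite{Halpern} and Dykstra \cite{BD} modify the iteration
in order to reach the nearest point. Song and Wang \cite[Theorem 3.15]{SW}
showed that $L_\lambda=P_{\Fix T}$ if and only if $k(L_\lambda)\le1/2$, a test
that requires knowledge of $L_\lambda$.

For gradient methods, the same question goes by the name of implicit bias.
Gunasekar, Lee, Soudry and Srebro \cite{GLSS} studied, for linear models,
whether the selected minimizer can be described independently of the step
size. In their regression setting, gradient descent selects the nearest
minimizer. For other convex functions one might hope for a different
selection rule that is still free of the step size. We shall see that there
is none.

\emph{Our aim is to show that a limiting operator which does not depend on the
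relaxation parameter must be the projection onto the fixed point set, and to
determine from $T$ alone when this occurs. Precisely, for every conically
averaged $T$ with $C:=\Fix T\ne\varnothing$, one of two things happens. Either
\begin{equation}\label{e:normal}
(\forall x\in X)\quad x-Tx\in N_C(P_Cx),
\end{equation}
and $L_\lambda=P_C$ for all $\lambda\in\Lambda(T)$; or no $L_\lambda$ equals
$P_C$, and no operator occurs as $L_\lambda$ for more than countably many
$\lambda\in\Lambda(T)$.}

No smoothness, compactness or constraint qualification is assumed. As far as
we know, the result is new even for gradient descent in $\RR^n$. It rests on
an identity theorem: a Lipschitz quantity preserved by the explicit steps
$T_\lambda$, for $\lambda$ in however short a subinterval of $\Lambda(T)$, is
preserved by implicit steps of every length.

Here is an outline. Section~\ref{s:aux} gathers tools, and
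Section~\ref{s:identity} proves the identity theorem. Section~\ref{s:main}
contains the main results, a stability theorem, and an example with only two
parameters. Gradient descent and the proximal point algorithm are treated in
Section~\ref{s:algo}. In Section~\ref{s:order} we vary the order of
projections instead of the relaxation. Rigidity persists for polyhedra in
$\RR^n$, but its version on balls fails for two curved sets in $\RR^3$.

\section{Auxiliary results}\label{s:aux}

\begin{fact}\label{f:basic}
\emph{\cite[Proposition 3.8, Lemma 7.3]{LSW}, \cite[Proposition 5.16]{BC}}
Let $T$ be conically averaged with $C:=\Fix T\ne\varnothing$, and let
$G:=\Id-T$. Then
$$
(\forall x,y\in X)\quad \|Gx-Gy\|^2\le 2k(T)\scal{x-y}{Gx-Gy},
$$
and $k(T_\lambda)=\lambda k(T)$ for $\lambda>0$. If $0<\lambda<1/k(T)$, then
$(T_\lambda^nx)_n$ converges weakly to a point of $C$ for every $x\in X$.
\end{fact}

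By weak lower semicontinuity of the norm, $L_\lambda$ is nonexpansive. It
fixes every point of $C$, and $L_\lambda T_\lambda=L_\lambda$. The fibres
$P_C^{-1}(c)=c+N_C(c)$ are closed and convex, hence weakly closed, and each
meets $C$ only at $c$. It follows that
\begin{equation}\label{e:fibre}
L_\lambda=P_C\quad\Leftrightarrow\quad P_CT_\lambda=P_C.
\end{equation}

The convergence statement in the next lemma is due to Browder \cite{Browder}.

\begin{lemma}\label{l:curve}
In the setting of Fact~\ref{f:basic}, put $\rho:=1/(1-m(T))$.
\begin{enumerate}
\item\label{i:c1} $\rho\ge1/(2k(T))$ and
$\Lambda(T)=\menge{\lambda\in(0,1/k(T))}{\lambda\le\rho}$.
\item\label{i:c2} For $t>-\rho$, the mapping $\Id+tG$ is a bi-Lipschitz
bijection of $X$.
\item\label{i:c3} For $t>0$, its inverse $J_t$ is nonexpansive and fixes every
point of $C$. For every $x\in X$,
\begin{equation}\label{e:browder}
\|GJ_tx\|\le \frac{d_C(x)}{t},\qquad
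\|J_tx-P_Cx\|^2\le d_C(x)\,d_C(J_tx),
\end{equation}
and $J_tx\to P_Cx$ in norm as $t\to+\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{i:c1}: The mapping $G$ is monotone and $2k(T)$-Lipschitz, so
$0\le1-m(T)\le2k(T)$. Moreover, $m(T_\lambda)=1-\lambda(1-m(T))$ for
$\lambda>0$.

\ref{i:c2}: For these $t$, the mapping $\Id+tG$ is Lipschitz and strongly
monotone.

\ref{i:c3}: The first assertion holds because $G$ is monotone and vanishes on
$C$. Put $y:=J_tx$ and $c:=P_Cx$. Then $\scal{x-y}{y-c}=t\scal{Gy}{y-c}\ge0$.
Hence $t\|Gy\|=\|x-y\|\le\|x-c\|$ and
$$
\|y-c\|^2\le\scal{x-c}{y-c}\le\scal{x-c}{y-P_Cy},
$$
which gives \eqref{e:browder}. As $t\to+\infty$, the point $y$ stays bounded
and $Gy\to0$. Since $G$ is maximally monotone, the weak cluster points of $y$
lie in $C$. Thus $\varlimsup\scal{x-c}{y-c}\le0$, and $y\to c$.
\end{proof}

G\^ateaux derivatives are always understood to be bounded and linear. We need
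the infinite-dimensional form of Rademacher's theorem.

\begin{fact}\label{f:rademacher}\emph{\cite[Theorem 6.42]{BL}}
A locally Lipschitz mapping from an open subset of a separable Hilbert space
into a Hilbert space is G\^ateaux differentiable outside a Borel set that is
null for every nondegenerate Gaussian measure.
\end{fact}

If $F$ is Lipschitz and G\^ateaux differentiable at $y$, then
$F(y+\varepsilon u+o(\varepsilon))=Fy+\varepsilon DF(y)u+o(\varepsilon)$. So
the chain rule holds along differentiable curves through $y$. We also use the
method of continuity in the following form.

\begin{fact}\label{f:continuity}
Let $(B_t)$ be a norm-continuous family of bounded linear operators on $X$,
indexed by an interval. If every $B_t$ is bounded below and one of them is
invertible, then all are invertible.
\end{fact}

Indeed, the invertible operators are both open and closed within the set of
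operators that are bounded below.

\section{An identity theorem for Lipschitz mappings}\label{s:identity}

In this section $G:X\to X$ is an arbitrary Lipschitz mapping, and
$$
E_t:=\Id+tG\qquad(t\in\RR).
$$
We fix an open interval $I\ni0$ such that $E_t$ is a bi-Lipschitz bijection of
$X$ for each $t\in I$, and write $J_t:=E_t^{-1}$. The number
$$
b(t):=\inf_{x\ne y}\frac{\|E_tx-E_ty\|}{\|x-y\|}
$$
is continuous in $t$ and positive on $I$. Since
$b(t)\|J_tx-J_sx\|\le|t-s|\,\|GJ_sx\|$, the mapping $(t,x)\mapsto J_tx$ is
locally Lipschitz on $I\times X$.

We further fix a Lipschitz mapping $R:X\to X$ and an open set $U\subseteq X$.
Put
$$
S:=\menge{t\in\RR}{RE_t=R\text{ on }U},
$$
and assume that
\begin{equation}\label{e:hyp}
S\cap I\text{ is uncountable,}\quad\text{or}\quad
S\text{ is uncountable and }\dim X<+\infty.
\end{equation}

The function $t\mapsto RE_ty$ is merely Lipschitz, so it cannot be continued
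analytically. However, after one differentiation in $y$, the parameter enters
only through the resolvent of a linear operator.

\begin{lemma}\label{l:point}
Suppose that \eqref{e:hyp} holds and that $G$ and $R$ are G\^ateaux
differentiable at $y\in U$. Then, for every $t\in I$, the operator
$\Id+tDG(y)$ is invertible and
\begin{equation}\label{e:resolvent}
DR(y)\big(\Id+tDG(y)\big)^{-1}Gy=0.
\end{equation}
\end{lemma}

\begin{proof}
Write $B:=DG(y)$. For $t\in I$, the operator $\Id+tB$ is bounded below by
$b(t)$, so it is invertible by Fact~\ref{f:continuity}.

Let $t$ be a nonisolated point of $S$ at which $\Id+tB$ is invertible, and put
$u:=(\Id+tB)^{-1}Gy$. Let $\varepsilon\to0$ through nonzero values with
$t+\varepsilon\in S$. Then
$$
E_t(y+\varepsilon u)=E_ty+\varepsilon Gy+o(\varepsilon)
=E_{t+\varepsilon}y+o(\varepsilon).
$$
Since $y+\varepsilon u\in U$ for small $\varepsilon$ and $R$ is Lipschitz,
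$$
R(y+\varepsilon u)=RE_t(y+\varepsilon u)
=RE_{t+\varepsilon}y+o(\varepsilon)=Ry+o(\varepsilon).
$$
Thus \eqref{e:resolvent} holds at this $t$.

The set $S$ has at most countably many isolated points, and the left side of
\eqref{e:resolvent} is real analytic on $I$. If $S\cap I$ is uncountable, this
function has uncountably many zeros in $I$, so it vanishes there. If
$\dim X<+\infty$, then $\Id+tB$ is invertible for all but finitely many real
$t$, and the function is rational. Uncountably many real zeros again force it
to vanish.
\end{proof}

\begin{theorem}\emph{\textbf{(identity theorem)}}\label{t:identity}
Suppose that \eqref{e:hyp} holds. Let $x_0\in X$ and $s\in I$ be such that
$J_tx_0\in U$ for all $t$ in the closed interval between $0$ and $s$. Then
$$
RJ_sx_0=Rx_0.
$$
In particular, if $U=X$, then $RE_t=R$ for every $t\in I$.
\end{theorem}

\begin{proof}
There is a closed separable subspace that contains $x_0$ and is invariant
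under $G$ and under $J_t$ for all rational $t\in I$. To obtain it, take
alternately closed linear spans and images under these countably many
continuous mappings, and close the union. By continuity, it is invariant under
all $J_t$. Replacing $X$ by this subspace, and $R$ by each of the mappings
$x\mapsto\scal{v}{Rx}e$, where $v$ is an arbitrary vector of the original
space and $e$ is a fixed unit vector of the subspace, we may assume that $X$
is separable. (If the subspace is $\{0\}$, there is nothing to prove.)

By compactness, there is an open neighbourhood $V$ of $x_0$ such that
$J_tx\in U$ for all $x\in V$ and all $t$ between $0$ and $s$. Apply
Fact~\ref{f:rademacher} to
$$
I\times X\to X\times X:\ (t,x)\mapsto(J_tx,RJ_tx),
$$
using a product of nondegenerate Gaussian measures on $\RR$ and $X$. Such
measures have full support. By Fubini's theorem, there is a dense set of
$x\in V$ such that this mapping is G\^ateaux differentiable at $(t,x)$ for
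almost every $t\in I$. Fix such an $x$, and such a $t\ne0$ between $0$ and
$s$. Put $y:=J_tx$ and $K:=DJ_t(x)$.

We claim that $G$ and $R$ are G\^ateaux differentiable at $y$. As
$GJ_t=(\Id-J_t)/t$, we have
$$
(\forall\theta\in[0,1])\quad E_{\theta t}J_t=\theta\Id+(1-\theta)J_t.
$$
These mappings are bi-Lipschitz, so the operators $\theta\Id+(1-\theta)K$ are
bounded below. By Fact~\ref{f:continuity}, $K$ is invertible. Consequently,
for every $u\in X$,
$$
y+\varepsilon u=J_t(x+\varepsilon K^{-1}u)+o(\varepsilon).
$$
Let $F\in\{G,R\}$. Since $F$ is Lipschitz and $FJ_t$ is G\^ateaux
differentiable at $x$, it follows that $F$ has the G\^ateaux derivative
$D(FJ_t)(x)K^{-1}$ at $y$. This proves the claim.

Let $\dot y$ be the derivative of $\tau\mapsto J_\tau x$ at $t$.
Differentiating $J_\tau x+\tau GJ_\tau x=x$ gives $(\Id+tDG(y))\dot y=-Gy$.
By Lemma~\ref{l:point}, $DR(y)\dot y=0$. So the Lipschitz curve
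$t\mapsto RJ_tx$ has derivative zero almost everywhere between $0$ and $s$,
and $RJ_sx=Rx$. Now let $x\to x_0$. For the last assertion, take $x_0=E_sy$
with $y\in X$ arbitrary.
\end{proof}

\section{Limiting operators and the nearest fixed point}\label{s:main}

From now on, a \emph{central neighbourhood} of a set $C$ means either $X$ or
an open ball centred at a point of $C$. It need not contain all of $C$. It is
invariant under every nonexpansive mapping that fixes the points of $C$.

\subsection{Rigidity and characterization}

\begin{theorem}\emph{\textbf{(rigidity of limiting operators)}}\label{t:rigid}
Let $T$ be conically averaged with $C:=\Fix T\ne\varnothing$, and let $U$ be a
central neighbourhood of $C$. Let $\Lambda_0$ be an uncountable subset of
$\Lambda(T)$ or, if $\dim X<+\infty$, of $(0,1/k(T))$.
\begin{enumerate}
\item\label{i:r1} Suppose that $R:X\to X$ is Lipschitz, fixes every point of
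$C$, and satisfies $RT_\lambda=R$ on $U$ for all $\lambda\in\Lambda_0$. Then
$R=P_C$ on $U$.
\item\label{i:r2} If the operators $L_\lambda$, $\lambda\in\Lambda_0$, agree on
$U$, then they equal $P_C$ on $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{i:r1}: Take $G=\Id-T$ and $I=(-\rho,+\infty)$, as in
Lemma~\ref{l:curve}. Since $T_\lambda=E_{-\lambda}$, condition \eqref{e:hyp}
holds. For $x\in U$ we have $J_tx\in U$ for all $t\ge0$. Theorem~\ref{t:identity}
and Lemma~\ref{l:curve}\ref{i:c3} yield
$$
Rx=\lim_{s\to+\infty}RJ_sx=RP_Cx=P_Cx.
$$

\ref{i:r2}: Let $R$ be one of these operators. For $\lambda\in\Lambda_0$ and
$x\in U$, we have $T_\lambda x\in U$, so
$RT_\lambda x=L_\lambda T_\lambda x=L_\lambda x=Rx$. Apply \ref{i:r1}.
\end{proof}

A second use of the identity theorem, now with $R=P_C$, gives a criterion that
involves no iteration.

\begin{theorem}\emph{\textbf{(convergence to the nearest fixed point:
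characterization)}}\label{t:char}
Let $T$ be conically averaged with $C:=\Fix T\ne\varnothing$. The following
statements are equivalent:
\begin{enumerate}
\item\label{i:m1} $L_\lambda$ is the same operator for uncountably many
$\lambda\in\Lambda(T)$.
\item\label{i:m2} $L_\lambda=P_C$ for at least one $\lambda\in(0,1/k(T))$.
\item\label{i:m3} $L_\lambda=P_C$ for every $\lambda\in\Lambda(T)$.
\item\label{i:m4} $x-Tx\in N_C(P_Cx)$ for every $x\in X$.
\end{enumerate}
If $\dim X<+\infty$, then $\Lambda(T)$ may be replaced by $(0,1/k(T))$ in
\ref{i:m1}.
\end{theorem}

\begin{proof}
The implication \ref{i:m3}$\Rightarrow$\ref{i:m1} is clear, and either version
of \ref{i:m1} implies \ref{i:m2} by Theorem~\ref{t:rigid}. With $G$ and $\rho$
as in Lemma~\ref{l:curve}, consider the property
\begin{equation}\label{e:all}
(\forall t\in\RR,\ t\ge-\rho)\quad P_C(\Id+tG)=P_C.
\end{equation}

Under \ref{i:m2}, we have $P_CT_\lambda=P_C$ by \eqref{e:fibre}. The fibres of
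$P_C$ are convex, so the identity in \eqref{e:all} holds for
$-\lambda\le t\le0$. Under \ref{i:m4}, we have
$x+tGx-P_Cx\in N_C(P_Cx)$ for $t\ge0$, so the identity holds for $t\ge0$. In
either case, Theorem~\ref{t:identity} with $R=P_C$ and $U=X$ extends it to all
$t>-\rho$, and continuity gives \eqref{e:all}.

Conversely, \eqref{e:all} implies \ref{i:m3} by \eqref{e:fibre}. It also
implies \ref{i:m4}: divide $x+tGx-P_Cx\in N_C(P_Cx)$ by $t$ and let
$t\to+\infty$.
\end{proof}

This proves the alternative stated around \eqref{e:normal}.

\begin{example}
\begin{enumerate}
\item In Theorem~\ref{t:char}\ref{i:m3}, the interval $\Lambda(T)$ cannot be
enlarged in general. Let $X=\RR$ and $T=P_{(-\infty,0]}$. Then
\eqref{e:normal} holds and $\Lambda(T)=(0,1]$. But $L_\lambda x=(1-\lambda)x$
for $x>0$ and $1<\lambda<2$.
\item Let $a,b$ be linearly independent, and let $T$ be the mean of the
projections onto $\menge{x}{\scal ax\le0}$ and $\menge{x}{\scal bx\le0}$.
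Condition \eqref{e:normal} says that a constraint violated at $x$ is active at
$P_Cx$. This holds for all $x$ exactly when $\scal ab\le0$. In that case
$L_\lambda=P_C$ for $0<\lambda\le1$. If $\scal ab>0$, then
$\lambda\mapsto L_\lambda$ is nonconstant on every open subinterval of $(0,1]$.
\end{enumerate}
\end{example}

\subsection{A stability result}

Under an error bound, approximate independence of the parameter implies
approximate convergence to the nearest fixed point. We normalize $T$ to be
firmly nonexpansive. A conically averaged $T$ with $k(T)>0$ is reduced to this
case by passing to $T_{1/(2k(T))}$.

\begin{theorem}\emph{\textbf{(dimension-free stability)}}\label{t:stable}
Let $0<a<b\le1$, $\kappa>0$ and $\delta>0$. There is
$\varepsilon=\varepsilon(a,b,\kappa,\delta)>0$ with the following property.
Let $T$ be firmly nonexpansive on any real Hilbert space, and let $U$ be an
open ball of radius $r$ centred at a point of $C:=\Fix T$. Suppose that, for
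all $x\in U$ and $\lambda,\mu\in[a,b]$,
$$
d_C(x)\le\kappa\|x-Tx\|\quad\text{and}\quad
\|L_\lambda x-L_\mu x\|\le\varepsilon r.
$$
Then $\|L_\lambda x-P_Cx\|\le\delta r$ for all $x\in U$ and $\lambda\in[a,b]$.
\end{theorem}

\begin{proof}
Translate and rescale so that $U$ is the open unit ball. Put
$s:=4\kappa/\delta^2$, and let $R=L_\lambda$ with $\lambda\in[a,b]$. For
$x\in U$, the error bound and \eqref{e:browder} give
$$
\|RJ_sx-P_Cx\|\le\|J_sx-P_Cx\|\le\sqrt{\kappa/s}=\delta/2.
$$
Also, $\|RT_\mu x-Rx\|\le2\varepsilon$ for $\mu\in[a,b]$, because
$L_\mu T_\mu=L_\mu$.

Suppose that the assertion fails for $\varepsilon=1/n$, for every $n$. We then
obtain spaces $X_n$, corresponding mappings $T^{(n)},R^{(n)},J_s^{(n)}$, and
points $x_n$ with $\|x_n\|<1$ and
\begin{equation}\label{e:gap}
\|R^{(n)}J_s^{(n)}x_n-R^{(n)}x_n\|\ge\delta/2.
\end{equation}
The ultraproduct of the $X_n$ along a free ultrafilter is a Hilbert space; see
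\cite{Heinrich}. All our mappings are nonexpansive and fix $0$, so they induce
nonexpansive mappings $T,R,J_s$ on it that fix $0$. Here $T$ is firmly
nonexpansive, $J_s=(\Id+s(\Id-T))^{-1}$, and $RT_\mu=R$ on the open unit ball
for every $\mu\in[a,b]$. Theorem~\ref{t:identity}, with $I=(-1,+\infty)$,
gives $RJ_s=R$ on this ball, hence on its closure. At the point $(x_n)_n$,
this contradicts \eqref{e:gap}.
\end{proof}

\subsection{Two parameters are not enough}

\begin{example}\label{e:two}
There is a firmly nonexpansive $T:\RR^2\to\RR^2$ whose fixed point set $C$ is
the closed unit disc and for which $L_{1/2}=L_1\ne P_C$.
\end{example}

\begin{proof}
Choose $\gamma\in(0.845,0.9)$ with $2\gamma^2-\gamma^5=1$ and $\omega\in(0,1)$
with $2\omega^2+\omega^5=1$. Then $\omega<1/\sqrt2<\gamma^2$, so
$\sigma:=\log\omega/\log\gamma>2$. Let $\tau:=(\sqrt5-1)/2$, which satisfies
$2\tau-1=\tau^3$. Take a smooth function $\varphi$ on $[0,+\infty)$ with
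$0.6\le\varphi'\le0.9$, such that $\varphi(r)=\gamma^2r$ on $[0,1]$ and
$\varphi(r)=\tau r$ for large $r$. Put $\psi(r):=2\varphi(r)-r$. Then
$0.2\le\psi'\le0.8$, $\psi(r)=\gamma^5r$ on $[0,1]$, and $\psi(r)=\tau^3r$ for
large $r$.

On $[0,1]$, let $\theta(r):=r^\sigma\cos(\pi\log r/\log\gamma)$, with
$\theta(0):=0$. Since $\theta(\gamma r)=-\omega\theta(r)$, we have
\begin{equation}\label{e:rec}
\theta(r)=2\theta(\varphi(r))-\theta(\psi(r))
\end{equation}
on $[0,1]$. As $\varphi(r),\psi(r)\le0.9r$, this equation extends $\theta$ step
by step to a $C^1$ solution on $[0,+\infty)$. For large $r$,
$$
\theta'(r)=2\tau\theta'(\tau r)-\tau^3\theta'(\tau^3r).
$$
This recurrence for $(\theta'(\tau^{-j}r))_j$ has the simple characteristic
roots $1,\tau,-\tau^2$, so $\theta'$ is bounded. With $\nu:=\min\{r,1\}$, we
therefore have $\theta'(r)=O(\nu)$ and $\theta(r)/(1+r)=O(\nu)$, uniformly in
$r$.

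Identify $\RR^2$ with $\mathbb C$, and put
$\Gamma(r):=1+r+i\varepsilon\theta(r)$. For small $\varepsilon>0$, the function
$|\Gamma|$ has positive derivative and tends to $+\infty$. Each point outside
$C$ is thus uniquely of the form $e^{it}\Gamma(r)$ with $r>0$. Define $T=\Id$
on $C$ and
$$
T(e^{it}\Gamma(r)):=e^{it}\Gamma(\psi(r)).
$$
In the frame $(e^{it},ie^{it})$, the Jacobian of $(r,t)\mapsto e^{it}\Gamma(r)$
is $(\Id+O(\varepsilon\nu))\operatorname{diag}(1,1+r)$. Hence, outside $C$,
$$
DT=\operatorname{diag}\Big(\psi'(r),\frac{1+\psi(r)}{1+r}\Big)+O(\varepsilon\nu).
$$
Both diagonal entries lie in $[0.2,1-\nu/10]$, so
$\|2DT-\Id\|\le1-\nu/5+O(\varepsilon\nu)\le1$ for small $\varepsilon$. Since
$T$ is continuous, integration along segments shows that $2T-\Id$ is
nonexpansive.

By \eqref{e:rec}, $T_{1/2}(e^{it}\Gamma(r))=e^{it}\Gamma(\varphi(r))$. Thus
$L_1$ and $L_{1/2}$ both send $e^{it}\Gamma(r)$ to $e^{it}$. This is not the
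nearest point of $C$ when $\theta(r)\ne0$.
\end{proof}

\section{Gradient descent and the proximal point algorithm}\label{s:algo}

\begin{corollary}\emph{\textbf{(gradient descent)}}\label{c:gd}
Let $f:X\to\RR$ be convex with a $\beta$-Lipschitz gradient, where $\beta>0$,
and let its set $C$ of minimizers be nonempty. For $0<\gamma<2/\beta$, let
$L_\gamma x$ be the weak limit of gradient descent with step size $\gamma$,
started at $x$. The following statements are equivalent:
\begin{enumerate}
\item\label{i:g1} $L_\gamma$ is the same operator for uncountably many
$\gamma\in(0,1/\beta]$.
\item $L_\gamma=P_C$ for at least one $\gamma\in(0,2/\beta)$.
\item $L_\gamma=P_C$ for every $\gamma\in(0,1/\beta]$.
\item $\nabla f(x)\in N_C(P_Cx)$ for every $x\in X$.
\end{enumerate}
If $\dim X<+\infty$, then $(0,1/\beta]$ may be replaced by $(0,2/\beta)$ in
\ref{i:g1}.
\end{corollary}

\begin{proof}
By the Baillon--Haddad theorem \cite[Corollary 18.17]{BC}, $\nabla f$ is
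$(1/\beta)$-cocoercive. So $T:=\Id-\nabla f$ has $k(T)\le\beta/2$, and
$(0,1/\beta]\subseteq\Lambda(T)$. Apply Theorem~\ref{t:char}.
\end{proof}

In the next result, \ref{i:p1}$\Rightarrow$\ref{i:p2} would follow at once from
the convergence of resolvents if the step sizes were unbounded. Here they may
all lie in an arbitrarily short interval.

\begin{corollary}\emph{\textbf{(proximal point algorithm)}}
Let $M:X\rightrightarrows X$ be maximally monotone with
$C:=M^{-1}(0)\ne\varnothing$. For $\gamma>0$, let $L^\gamma x$ be the weak
limit of $\big((\Id+\gamma M)^{-n}x\big)_n$. The following statements are
equivalent:
\begin{enumerate}
\item\label{i:p1} $L^\gamma$ is the same operator for uncountably many
$\gamma>0$.
\item\label{i:p2} $L^\gamma=P_C$ for at least one $\gamma>0$.
\item\label{i:p3} $L^\gamma=P_C$ for every $\gamma>0$.
\item\label{i:p4} $Mx\subseteq N_C(P_Cx)$ for every $x\in X$.
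\end{enumerate}
\end{corollary}

\begin{proof}
By Minty's theorem, $(\Id+\gamma M)^{-1}$ is firmly nonexpansive, and each
point of $X$ has the form $x+\gamma u$ with $(x,u)\in\gra M$.

\ref{i:p1}$\Rightarrow$\ref{i:p2}: Let $R$ be the common operator. For each of
the given $\gamma$, we have $R(x+\gamma u)=Rx$ on $\gra M$. Choose one of them,
$\gamma_0$, which exceeds uncountably many others, and put
$T:=(\Id+\gamma_0M)^{-1}$. Since
$T_\lambda(x+\gamma_0u)=x+(1-\lambda)\gamma_0u$, we get $RT_\lambda=R$ for
uncountably many $\lambda\in(0,1)$. Apply Theorem~\ref{t:rigid}\ref{i:r1}.

\ref{i:p2}$\Rightarrow$\ref{i:p4}: Let $T:=(\Id+\gamma M)^{-1}$ and
$(x,u)\in\gra M$. Theorem~\ref{t:char} gives
$\gamma u\in N_C(P_C(x+\gamma u))$, and $P_C(x+\gamma u)=P_Cx$ by
\eqref{e:fibre}.

\ref{i:p4}$\Rightarrow$\ref{i:p3}: We have $P_C(x+\gamma u)=P_Cx$ on $\gra M$
for all $\gamma>0$. Use \eqref{e:fibre}.

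\ref{i:p3}$\Rightarrow$\ref{i:p1}: Clear.
\end{proof}

\section{Order of projections}\label{s:order}

Theorem~\ref{t:rigid} applies to a product of projections, provided that the
product is relaxed as a whole. One can instead change the order of the
factors, or relax them separately. Does a limit that is insensitive to these
changes have to be the nearest point? An early result in this direction is
Zarantonello's theorem \cite{Z} that the product of two commuting projections
onto closed convex cones is the projection onto their intersection.

\subsection{Polyhedra}

\begin{proposition}\label{p:poly}
Let $C_1,\dots,C_m$ be convex polyhedra in $\RR^n$ with
$C:=\bigcap_iC_i\ne\varnothing$, and let $U$ be a central neighbourhood of $C$.
Suppose that, for each $x\in U$, the limit of
$\big((P_{C_{\pi(m)}}\cdots P_{C_{\pi(1)}})^jx\big)_j$ does not depend on the
permutation $\pi$. Then this limit is $P_Cx$ for each $x\in U$.
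\end{proposition}

\begin{proof}
We use that a product of averaged mappings with a common fixed point is
averaged and fixes only their common fixed points; see
\cite[Proposition 4.46, Corollary 4.51]{BC}. Let $R$ be the limiting operator
for one permutation. Put $P_i:=P_{C_i}$ and $Q_i:=(\Id+P_i)/2$. Choosing
$\pi(1)=i$ shows that $RP_i=R$ on $U$. Since $P_iQ_i=P_i$, also $RQ_i=R$ on
$U$.

Starting from $x_0\in U$, apply $Q_1,\dots,Q_m$ cyclically to obtain
$(x_j)_j$. This sequence converges to a point of $C$, which must be $Rx_0$.
Near almost every point, $P_i$ is the projection onto the affine hull of a
face of $C_i$. The mappings $Q_i$ are bi-Lipschitz. So, for almost every
$x_0\in U$, all the $x_j$ are such points for every $i$, and $R$ is
differentiable at all the $x_j$.

Suppose that $x_{j+1}=Q_ix_j$, and let $\Pi:=DP_i(x_j)$, an orthogonal
projection. As $RP_i=R$, the derivative $DR(x_j)$ vanishes on $\ker\Pi$. This
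kernel contains $x_{j+1}-x_j$, because $P_i$ is constant on $[x_j,P_ix_j]$.
From $DR(x_j)=DR(x_{j+1})(\Id+\Pi)/2$ we get
$$
DR(x_{j+1})=DR(x_j)(2\Id-\Pi)=DR(x_j).
$$
Thus $DR(x_0)$ annihilates every increment. Summing the increments gives
\begin{equation}\label{e:sunny}
DR(y)(y-Ry)=0\quad\text{for almost every }y\in U.
\end{equation}

Now apply Lemma~\ref{l:curve} to $T=R$, noting that $\Fix R=C$. Each $J_t$ is
bi-Lipschitz. By Fubini's theorem, for almost every $x\in U$, the point
$y=J_tx$ satisfies \eqref{e:sunny} for almost every $t>0$. At such a point
$DG(y)Gy=Gy$, so $\dot y=-Gy/(1+t)$ and $DR(y)\dot y=0$ whenever $\dot y$
exists. Hence $Rx=RJ_tx\to P_Cx$. By continuity, $R=P_C$ on $U$.
\end{proof}

\subsection{Two convex sets in $\RR^3$}

A hyperbolic paraboloid carries two families of straight lines. We construct a
foliation by such surfaces, in which one family consists of normals to a
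convex set $A$ and the other of normals to a convex set $B$. Projecting onto
$A$ or $B$ then keeps a point on its curved leaf.

\begin{theorem}\emph{\textbf{(an order-independent limit that is not the
nearest point)}}\label{t:order}
There are a closed ball $D\subset\RR^3$ and compact convex sets
$A,B\subset D$, both containing the centre of $D$ and with intersecting
interiors, that have the following properties.
\begin{enumerate}
\item\label{i:o1} Let $x_0\in D$, and let
$$
x_{j+1}=x_j+\lambda_j(P_{S_j}x_j-x_j),\qquad S_j\in\{A,B\},\quad
\lambda_j\in[0,1],
$$
where $\sum_{S_j=A}\lambda_j=\sum_{S_j=B}\lambda_j=+\infty$. Then $(x_j)_j$
converges to a point $Rx_0\in A\cap B$ that depends only on $x_0$.
\item\label{i:o2} There is $x_0\in B$ with $Rx_0\ne P_{A\cap B}x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: coordinates.} Let $g:=(0,0,1)$ and, for $0<w<1$, let
$$
e:=\Big(\sqrt{\tfrac{1-w}2},\sqrt{\tfrac{1+w}2},0\Big),\qquad
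f:=\Big(\sqrt{\tfrac{1-w}2},-\sqrt{\tfrac{1+w}2},0\Big).
$$
These are unit vectors. With primes denoting derivatives in $w$,
$$
\scal ef=-w,\qquad \scal{e}{f'}=\scal{e'}{f}=-\tfrac12,\qquad
\scal{e'}{e'+f'}=\frac1{4(1-w)}.
$$
Write $q:=\sqrt{1+\xi^2}$ and $o:=(\frac12,\frac12,\frac12)$, and define
$$
\Psi(\xi,\eta,w):=\frac{\eta e+\xi f+\xi\eta g}{w}-\frac{\log w}{2}\,g,
\qquad n:=\frac{e+\xi g}{q},
$$
$$
\alpha(\xi,\eta,w):=\frac{\eta q}{w}-\operatorname{arsinh}\xi-\alpha_0,\qquad
\beta(\xi,\eta,w):=\alpha(\eta,\xi,w),
$$
where the constant $\alpha_0$ is chosen so that $\alpha(o)=0$. We have
$$
\Psi_\xi=\frac{f+\eta g}{w},\qquad \Psi_\eta=\frac{e+\xi g}{w},\qquad
\Psi_w=\frac{\eta e'+\xi f'}{w}-\frac{\eta e+\xi f+\xi\eta g}{w^2}-\frac{g}{2w}.
$$
Taking inner products with the unit vector $n$ gives
\begin{equation}\label{e:eikonal}
\scal n{\Psi_\xi}=\frac{\xi\eta-w}{wq}=\alpha_\xi,\quad
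\scal n{\Psi_\eta}=\frac qw=\alpha_\eta,\quad
\scal n{\Psi_w}=-\frac{\eta q}{w^2}=\alpha_w.
\end{equation}

\emph{Step 2: convexity.} Consider the quadratic form
$Q(h):=\scal{Dn\,h}{D\Psi\,h}$. We have $n_\eta=0$, and $\Psi_\eta$ is parallel
to $n$, hence orthogonal to all derivatives of $n$. So $Q$ involves only the
$\xi$- and $w$-components of $h$. From $n_\xi=(g-\xi e)/q^3$ and $n_w=e'/q$,
$$
\scal{n_\xi}{\Psi_\xi}=\frac{\eta+w\xi}{wq^3},\qquad
\scal{n_\xi}{\Psi_w}=\scal{n_w}{\Psi_\xi}=-\frac1{2wq},
$$
$$
\scal{n_w}{\Psi_w}=\frac{\scal{e'}{\eta e'+\xi f'}}{wq}+\frac{\xi}{2w^2q}.
$$
At $o$, the matrix of $Q$ in these two components is
$$
\frac1q\begin{pmatrix}6/5&-1\\-1&3/2\end{pmatrix},
$$
which is positive definite. Since also $\Psi_\eta\ne0$, the derivative
$D\Psi(o)$ is injective. Choose an open cube $W$ centred at $o$, so small that
$\Psi$ is a Lipschitz diffeomorphism of $W$ onto its image, $Q\ge0$ on $W$, and
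\begin{equation}\label{e:signs}
\alpha_\xi<0<\alpha_\xi+\alpha_\eta\quad\text{on }W.
\end{equation}

Regard $\xi,\eta,w,n,\alpha,\beta$ as functions on $\Psi(W)$. By
\eqref{e:eikonal}, $\nabla\alpha=n$. As $Q\ge0$, the Hessian of $\alpha$ is
positive semidefinite. Reflection in the second Cartesian coordinate exchanges
$\xi$ with $\eta$, and $\alpha$ with $\beta$, so the corresponding statements
hold for $\beta$. Let $z:=\Psi(o)$, and choose $r>0$ such that the closed ball
of radius $2r$ about $z$ lies in $\Psi(W)$. Both $\alpha$ and $\beta$ are
convex on that ball. Let $D$ be the closed ball of radius $r$ about $z$, and
set
$$
A:=\menge{x\in D}{\alpha(x)\le0},\qquad B:=\menge{x\in D}{\beta(x)\le0}.
$$
The gradients of $\alpha$ and $\beta$ at $z$ are positive multiples of $e+g/2$
and $f+g/2$. They are linearly independent, so the interiors of $A$ and $B$
meet.

\emph{Step 3: the projections.} Let $x\in D$ with $\alpha(x)>0$. Then
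$\alpha(x)\le r$, because $\|\nabla\alpha\|=1$. The $\eta$-coordinate curve
through $x$ is a straight line with direction $n(x)$. Along it, $n$ is constant
and $\alpha$ changes at unit speed. So $x':=x-\alpha(x)n(x)$ satisfies
$\alpha(x')=0$ and $\nabla\alpha(x')=n(x)$. By convexity,
$$
(\forall y\in A)\quad\scal{n(x)}{y-x'}\le\alpha(y)\le0.
$$
Taking $y=z$ gives $\|x'-z\|\le\|x-z\|$. Hence $x'\in A$ and $x'=P_Ax$. In
coordinates, $P_A$ thus keeps $\xi$ and $w$ and lowers $\eta$ until
$\alpha\le0$. Likewise, $P_B$ keeps $\eta$ and $w$ and lowers $\xi$ until
$\beta\le0$.

\emph{Step 4: proof of \ref{i:o1}.} The sequence stays in $D$. Along it, $w$ is
constant and $\xi,\eta$ are nonincreasing. So it has finite length and
converges. Finite length means that $\sum_j\lambda_jd_{S_j}(x_j)<+\infty$,
which forces the limit to lie in $A\cap B$.

Uniqueness of the limit follows from a standard monotonicity argument; compare
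the least action principle in \cite{BoL}. Write $y\preceq x$ if $w(y)=w(x)$,
$\xi(y)\le\xi(x)$ and $\eta(y)\le\eta(x)$. Let $y\in A\cap B$ and $x\in D$ with
$y\preceq x$. By \eqref{e:signs},
$$
\alpha\big(\xi(x),\eta(y),w(x)\big)\le\alpha(y)\le0.
$$
Since $\alpha_\eta>0$, it follows that $y\preceq P_Ax$. The same holds for
$P_B$, and therefore for the under-relaxed steps. Now let $y$ and $\tilde y$ be
the limits of two sequences as in \ref{i:o1} with the same $x_0$. Both lie in
$A\cap B$, and $y,\tilde y\preceq x_0$. Hence $y\preceq\tilde y\preceq y$, that
is, $y=\tilde y$.

\emph{Step 5: proof of \ref{i:o2}.} We work on the leaf $w=\frac12$. Since
$\beta_\eta<0<\beta_\xi$, there is $x_0\in B$ on this leaf with $\beta(x_0)=0$
and coordinates $\xi_0,\eta_0>\frac12$. By Step 4, $z\preceq Rx_0$. If
$\eta\ge\xi\ge\frac12$ and $\eta>\frac12$, then \eqref{e:signs} gives
$\alpha(\xi,\eta,\frac12)\ge\alpha(\eta,\eta,\frac12)>0$. The symmetric
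statement holds for $\beta$. So $z$ is the only $y\in A\cap B$ with
$z\preceq y$, and $Rx_0=z$. On the other hand,
$$
\tfrac12(x_0-z)=(\eta_0-\tfrac12)(e+\tfrac g2)+(\xi_0-\tfrac12)(f+\tfrac g2)
+(\xi_0-\tfrac12)(\eta_0-\tfrac12)\,g.
$$
The cone $N_{A\cap B}(z)$ is generated by $e+g/2$ and $f+g/2$, and $g$ is not
in their span. Thus $x_0-z\notin N_{A\cap B}(z)$, so $P_{A\cap B}x_0\ne z$.
\end{proof}

As a consequence, Corollary~\ref{c:gd} does not extend to constrained
minimization.

\begin{corollary}\emph{\textbf{(projected gradient method)}}
There are a compact convex set $B\subset\RR^3$ and a convex function
$F:\RR^3\to\RR$ with a $1$-Lipschitz gradient such that the following holds.
For every $x_0\in B$, the iteration
$$
x_{j+1}=P_B\big(x_j-\gamma_j\nabla F(x_j)\big),\qquad \gamma_j\in[0,1],\quad
\sum_j\gamma_j=+\infty,
$$
converges to a minimizer of $F$ over $B$ that does not depend on
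$(\gamma_j)_j$. For some $x_0\in B$, this is not the minimizer nearest to $x_0$.
\end{corollary}

\begin{proof}
Take $A$ and $B$ from Theorem~\ref{t:order}, and let $F:=d_A^2/2$. Then
$\nabla F=\Id-P_A$, and the set of minimizers over $B$ is $A\cap B$.
\end{proof}

\begin{remark}
Theorem~\ref{t:order} concerns starting points in a ball, a setting in which
Theorem~\ref{t:rigid} and Proposition~\ref{p:poly} do hold. We have not decided
whether independence of the order for all starting points in $X$ forces the
nearest point for arbitrary closed convex sets. We also do not know whether
every infinite set $\Lambda_0$ suffices in Theorem~\ref{t:rigid}, or whether
the restriction to $\Lambda(T)$ is needed there in infinite dimensions.
\end{remark}

\end{document}
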